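# The complexity of fully stressed truss design: a dichotomy in the set of loads

Claude

*Autonomous unpublished manuscript*

**Abstract** A feasible truss is fully stressed if each bar either reaches the stress limit under its worst load or has minimum size. We classify the complexity of finding such a design for every fixed shape of the load set, assuming linear elasticity, one material, one stress limit and a positive lower bound on the bar volumes. If the symmetric convex hull of the shape is an ellipsoid, every fixed tolerance can be reached in polynomial time. For every other shape the problem is PPAD-complete at all sufficiently small fixed tolerances, even for plane trusses (whose bars may cross). For two load cases, and for a main load with ellipsoidal perturbations, a tolerance of 1% is PPAD-complete and a tolerance of 30% is polynomial. If prestress is allowed in the latter model, two convex programs give a fully stressed design within 4/3 of the least volume, up to the volume of the minimum-size bars.

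**Keywords** truss optimization · robust design · fully stressed design · stress ratio method · PPAD

## 1 Introduction

Canelas et al (2017) studied trusses of least volume that withstand a main load together with every perturbation in an ellipsoid. Keeping their stress constraints and lower bounds, and allowing a general set of loads, we obtain

$$
\min_{x\in\mathbb R^m}\ \sum_{i=1}^m x_i\quad\text{s.t.}\quad |(b^i)^\top K(x)^{-1}Fe|\le 1\ \ \forall e\in S,\quad x_i\ge\varepsilon,\quad i=1,\dots,m. \tag{$P_w$}
$$

Here $x_i$ is the volume of bar $i$, $\varepsilon>0$, and $(b^i)^\top u$ is the strain caused by a displacement $u\in\mathbb R^n$. The vectors $b^i$ span $\mathbb R^n$, and $K(x)=\sum_i x_ib^i(b^i)^\top$. Young's modulus and the stress limit are normalized to one. The *shape* $S$ is a compact set spanning $\mathbb R^k$, and the matrix $F\in\mathbb R^{n\times k}$ places the loads on the structure. The canonical basis of $\mathbb R^k$ gives $k$ load cases. The model of Canelas et al (2017) is $S=\{1\}\times B^d$ and $F=(f,Q)$, where $B^d$ is the Euclidean unit ball.

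The worst stress in bar $i$ is $N(r_i(x))$, where

$$
N(r)=\max_{e\in S}|e^\top r|,\qquad r_i(x)=F^\top K(x)^{-1}b^i .
$$

The function $N$ is a norm. It is *Euclidean*, that is, induced by an inner product, exactly when $\operatorname{conv}(S\cup-S)$ is an ellipsoid.

Canelas et al (2017) used the sequential parametric convex approximation method of Beck et al (2010), whose convergence they analysed with Zangwill's descent theorem. They found the subproblems expensive and left open the search for a practical tool. The classical cheap alternative freezes the bar forces at the current design. The resulting convex approximation is exact at that design, although it is not an upper estimate, and its solution is

$$
T_i(x)=\max\{\varepsilon,\ x_iN(r_i(x))\}. \tag{1}
$$

This is the *stress ratio method*, and its fixed points are the *fully stressed designs*. For $\tau\in[0,1)$, we call $x>0$ *$\tau$-fully stressed* if

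$$
1-\tau\le\max\{N(r_i(x)),\ \varepsilon/x_i\}\le1,\qquad i=1,\dots,m. \tag{2}
$$

For fixed $S$ and $\tau>0$, let $\mathrm{FSD}(S,\tau)$ be the problem of finding such an $x$, given a truss with rational node coordinates, $F$ and $\varepsilon$.

Fully stressed design goes back to Cilley (1900) and remains a standard sizing procedure, see Haftka and Gürdal (1992). Razani (1965) studied its convergence and its relation to minimum weight. Mueller and Burns (2001) found fully stressed frames that the iteration cannot reach. Such results concern a particular iteration and do not exclude a better one. The NP-hardness theorem of Yates et al (1982) concerns global optimization over discrete sizes. We know of no earlier hardness result for (2).

In this paper we prove that $\mathrm{FSD}(S,\tau)$ is polynomial when $N$ is Euclidean, and PPAD-complete for all small $\tau$ otherwise (Theorem 2). PPAD is the class of fixed point problems introduced by Papadimitriou (1994). Finding a Nash equilibrium of a bimatrix game is complete for it (Chen et al 2009). In the hard cases, no efficient resizing rule has an efficiently computable descent function, unless all of PPAD reduces to local search (Corollary 1). For the model of Canelas et al (2017), hardness already holds at $\tau=0.01$ (Theorem 3). We also show that prestress restores convexity in that model (Theorem 4).

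The reason for the dichotomy is geometric. A fully stressed bar constrains its vector of stresses $r$ in the direction $\nabla N(r)$, whereas its vector of forces is parallel to $r$. For a Euclidean norm these directions are linearly related. For any other norm their mismatch yields an element that transmits signals in one direction only, and such elements can simulate circuits.

These are worst-case results about fully stressed designs, and they do not concern the KKT points of $(P_w)$. Our hard trusses have crossing bars of very different lengths. Displacement constraints and upper bounds on the volumes are not considered.

Section 2 proves hardness for abstract networks of bars. Section 3 realizes these networks as plane trusses and proves the dichotomy. Section 4 treats perturbations of a main load, and Section 5 concludes.

## 2 General networks

**Definition 1** A *network* has unknowns $U_1,\dots,U_n\in\mathbb R^k$, loads $F_1,\dots,F_n\in\mathbb R^k$, a bound $\varepsilon>0$ and $m$ *bars*. Bar $i$ is a nonzero linear form $\sum_a b^i_aU_a$, and the vectors $b^i$ span $\mathbb R^n$. A *$(\tau,\zeta)$-state* consists of numbers $x_i>0$ and vectors $U_a,r_i$ in the span of the loads such that, for all $i$ and $a$,

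$$
N\Big(r_i-\sum_a b_a^iU_a\Big)\le\zeta,\qquad \sum_i b_a^ix_ir_i=F_a,\qquad 1-\tau\le\max\{N(r_i),\varepsilon/x_i\}\le1 .
$$

We call $r_i$ the *stress* of bar $i$, and the middle equation the *equilibrium at $U_a$*.

**Definition 2** A *circuit* is a finite set $V$ of nodes, each of which is an output of exactly one gate. Cycles are allowed. A *solution* assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

- NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
- COPY has one input and one output. If the input is in $\{0,1\}$, the output equals it.

**Theorem 1 (Deligkas et al 2024)** *Finding a solution of a circuit with NOR and PURIFY gates is PPAD-complete.*

We call a search problem PPAD-complete if it is equivalent to this one under polynomial-time reductions.

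Write $u\to v$ if $u$ is an input of the gate with output $v$. Connect each original node to the gates that read it through a binary tree of COPY gates, with one leaf for each use and all leaves at odd depth. Solutions of the new circuit restrict to solutions of the old one. We may therefore assume that every node has at most two successors, and that the nodes have types 1 and 2 with every arc joining different types.

### 2.1 Non-Euclidean planes

In Sections 2.1 and 2.2, $N$ is a norm on $\mathbb R^2$. A unit vector is *smooth* if $N$ is differentiable there. Two smooth points $p,p'$ are *transversal* if their gradients are linearly independent. In that case $p,p'$ are also independent, and we define a vector $t$ and a linear form $\phi$ by

$$
\nabla N(p)^\top t=1,\quad \nabla N(p')^\top t=0,\qquad \phi(p)=1,\quad\phi(p')=0 .
$$

We call a smooth point $p$ *good* if there are points $p_1,p_2,p_3$ transversal to $p$ and real numbers $\alpha_j$ such that the corresponding $t_j,\phi_j$ satisfy

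$$
\sum_j\alpha_jt_j=0,\qquad \psi:=\sum_j\alpha_j\phi_j\ne0. \tag{3}
$$

Multiplying the first equation by $\nabla N(p)^\top$ gives $\sum_j\alpha_j=0$, and so $\psi(p)=0$.

**Lemma 1** *If $N$ is not Euclidean, there are two linearly independent good points.*

*Proof* Smooth points are dense in the unit circle, so we may suppose that some smooth $p$ is not good. Choose coordinates $(X,Y)$ in which $p=\nabla N(p)=(1,0)$. Over $-1<X<1$, the upper boundary of the unit ball is the graph of a positive concave function $Y(X)$. Each point at which $Y'$ exists is transversal to $p$, with

$$
t=(1,Y'),\qquad \phi=(1,-X/Y).
$$

Since $p$ is not good, every linear relation among three of the vectors $t$ holds for the corresponding $\phi$. As $X/Y$ is injective, $Y'$ is injective too, so the graph contains no segment. Expressing every $t$ in terms of two fixed ones gives constants $a,c$ with $X/Y=a-cY'$. Thus

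$$
X=aY-cYY'\quad\text{almost everywhere}.
$$

Suppose that $p$ is exposed, that is, its tangent line meets the ball only at $p$. Then $Y\to0$ as $X\to\pm1$. Integration over $(-1,1)$ gives $a=0$, and hence $X^2+cY^2=1$. This contradicts the hypothesis on $N$.

We have shown that every exposed smooth point is good. The graph above contains no segment, so all its smooth points are exposed, and any two of them prove the lemma. ∎

We call a pair $(x,r)$ with $x>0$ *exact* if $\max\{N(r),1/x\}=1$.

**Lemma 2** *Let $\bar r_1,\bar r_2$ be unit vectors such that no supporting line of the ball at $\bar r_1$ is parallel to one at $\bar r_2$. Let $\bar x_1,\bar x_2\ge1$ and $\Delta\ne0$. Suppose that $(x_j,r_j)$ is exact and $r_j=\bar r_j+\Delta$ for $j=1,2$. Then $D=\sum_j(x_jr_j-\bar x_j\bar r_j)$ is nonzero, and $\nu^\top\Delta\ge0$ for all $\nu\in\partial N(D)$.*

*Proof* Choose a unit vector $\ell$ at which the ball has a supporting line parallel to $\Delta$. At most one $\bar r_j$ has this property, and if one does we take it as $\ell$. In the basis $(\Delta,\ell)$, the ball lies in the strip $|Y|\le1$.

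We claim that $\bar r_j^X\le0$, and that $r_j^X\ge0$ if $N(r_j)=1$. This is clear if $\bar r_j=\ell$. Otherwise $|\bar r_j^Y|<1$, and the horizontal chord through $\bar r_j$ contains the interior point $(0,\bar r_j^Y)$. It also contains $\bar r_j+\Delta$, so $\bar r_j$ is its left endpoint. If $N(r_j)=1$, then $r_j$ is its right endpoint. This proves the claim.

Since $x_j>1$ implies $N(r_j)=1$, we get

$$
(x_jr_j-\bar x_j\bar r_j)^X=1+(x_j-1)r_j^X-(\bar x_j-1)\bar r_j^X\ge1 .
$$

Hence $D^X>0$. For $\nu\in\partial N(D)$ we have $\nu^\top D=N(D)\ge|D^Y|\ge D^Y\nu^\top\ell$, and therefore $D^X\nu^\top\Delta\ge0$. ∎

### 2.2 A one-way element

Fix a good point $p$ with data (3), and a constant $G>0$. For $\eta>0$ put $M=G/\eta$ and $P=\eta^{-3/2}$. Given $z,h$ in the unit ball, consider the following system in $w_j,x_j,x_j'$, $j=1,2,3$:

$$
\begin{gathered}
r_j=w_j-\eta z,\qquad r_j'=w_j+p_j-p,\qquad y=h+M\sum_j\alpha_jw_j,\\
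x_jr_j+x_j'r_j'+M\alpha_jy=P(p+p_j),\qquad (x_j,r_j),\ (x_j',r_j')\ \text{exact}.
\end{gathered}\tag{4}
$$

The next lemma says that $h$ controls the force $\eta\sum_jx_jr_j$, which will act on $z$, while $z$ has almost no effect on $y$.

**Lemma 3** *For small $\eta$, system (4) has exactly one solution. As $\eta\to0$, uniformly in $z$ and $h$,*

$$
y=h+o(1),\qquad \eta\sum_jx_jr_j=\big(3\eta P-G\psi(h)\big)p+o(1). \tag{5}
$$

*Proof* A convex function is strictly differentiable wherever it is differentiable. The implicit function theorem holds for maps that are strictly differentiable at the base point (Nijenhuis 1974). By transversality, there are therefore points

$$
\bar w_j=p+\eta\,(\nabla N(p)^\top z)\,t_j+o(\eta)
$$

for which the corresponding $\bar r_j,\bar r_j'$ are unit vectors. By (3), the corresponding $\bar y$ equals $h+o(1)$.

The basis $(\bar r_j,\bar r'_j)$ differs from $(p,p_j)$ by $O(\eta)$. Solving the force equation of (4) in this basis gives

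$$
\bar x_j=P-M\alpha_j\phi_j(\bar y)+O(\eta P),\qquad \bar x_j'=P+o(P).
$$

Both numbers exceed one, since $M=o(P)$. We thus have a solution, and it satisfies (5) because $\eta^2P\to0$.

Consider any solution, and put $\Delta_j=w_j-\bar w_j$ and $\delta=y-\bar y=M\sum_j\alpha_j\Delta_j$. For small $\eta$, the subgradients at $\bar r_j$ and $\bar r_j'$ are close to $\nabla N(p)$ and $\nabla N(p_j)$. Hence Lemma 2 applies whenever $\Delta_j\neq0$, with $D=-M\alpha_j\delta$.

If $\delta\ne0$, take $\nu\in\partial N(\delta)$. Lemma 2 gives $\alpha_j\nu^\top\Delta_j\le0$ for every $j$. Summing, we get $N(\delta)=\nu^\top\delta\le0$, a contradiction. Thus $\delta=0$, and Lemma 2 forces every $\Delta_j$ to vanish. The volumes are then determined by the force equation. ∎

### 2.3 Simulation of circuits

**Proposition 1** *Let $N$ be a non-Euclidean norm on $\mathbb R^k$. There are a constant $\zeta>0$ and a polynomial-time map from circuits to rational networks such that any rational $(\zeta,\zeta)$-state yields, in polynomial time, a solution of the circuit.*

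*Proof* **Encoding.** To each node $v$ we assign an affine function $\ell_v(s)=\beta_v+\sum_{u\to v}a_{vu}s_u$, namely

$$
2s_u\ \ \text{(COPY)},\qquad -2-2s_u-2s_{u'}\ \ \text{(NOR)},\qquad 4s_u\pm2\ \ \text{(outputs of PURIFY)}.
$$

Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. It suffices to find $s$ with

$$
|s_v-\pi(\ell_v(s))|\le1/10\qquad\text{for all }v. \tag{6}
$$

Indeed, read $s_v\ge0.9$ as $1$, $s_v\le-0.9$ as $0$, and other values as $\bot$. Since $|s_v|\le1.1$, every rule that prescribes an output gives $|\ell_v(s)|\ge1.6$ with the correct sign. Moreover, one of $4s_u\pm2$ always has modulus at least two.

**Constants.** The parallelogram law fails for $N$, and by continuity it fails for two rational vectors. All loads will lie in the plane that they span. Take independent good points $p,q$ in this plane. We describe the construction for nodes of type 1; for type 2, exchange $p$ and $q$. Scale the $\alpha_j$ so that $\psi(q)=-1$.

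Put $\lambda_j=N(p_j-p)$. Then $\lambda_j<2$, since otherwise the segment $[p_j,-p]$ would lie on the unit circle, contradicting transversality.

Choose a rational $\gamma\in(0,1/4]$ such that vectors of norm at most $40\gamma$ have coordinates of modulus at most $1/20$ in the basis $(p,q)$. Set $G=1/\gamma$. Choose a rational $\eta\in(0,1)$ such that, for both types, Lemma 3 applies, $\lambda_j+\eta<2$, and both errors in (5) have norm below $\gamma/2$. An integer $J$, and then a rational $\zeta\le\gamma$, will be chosen below. None of these constants depends on the circuit.

**The network.** Set $\varepsilon=1$. Node $v$ has an unknown $z_v$ and private unknowns $w_j,c_j$, $j=1,2,3$. Write

$$
h_v=\gamma\sum_{u\to v}a_{vu}z_u,\qquad y_v=h_v+M\sum_j\alpha_jw_j .
$$

Its bars are

$$
z_v,\qquad w_j-\eta z_v,\qquad w_j+\lambda_jc_j,\qquad c_j,\qquad\text{and } J^2\text{ copies of }y_v/J .
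$$

The loads on $z_v$, $w_j$ and $c_j$ are $(\beta_v-3\eta P)p$, $P(p+p_j)$ and $(p_j-p)/\zeta$. We round the loads and the coefficients $M\alpha_j,\lambda_j$ to rationals, with errors at most $\zeta$. The bars $z_v$, $w_j-\eta z_v$ and $c_j$ ensure the spanning condition.

Consider a $(\zeta,\zeta)$-state. Denote the volumes and stresses of the first three kinds of bars by $(x_0,r_0)$, $(x_j,r_j)$ and $(x_j',r_j')$.

**Bounds.** The stress limits give $N(z_v),N(c_j)\le1+\zeta$ and $N(w_j)\le4$. Hence $N(y_v)\le C$, with $C$ independent of $J$ and $\zeta$. Fix $J\ge4C$. The copies of $y_v/J$ then have stresses of norm at most $1/2$, so their volumes lie in $[1,(1-\zeta)^{-1}]$. The sum of $xr/J$ over these copies is therefore

$$
\hat y_v=y_v+O(\zeta).
$$

Equilibrium at $w_j$ now shows that $x_jr_j+x_j'r_j'$ is bounded. If the larger of $x_j,x_j'$ exceeds two, the stress of that bar has norm at least $1-\zeta$, and so

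$$
N(x_jr_j+x_j'r_j')\ge(x_j+x_j')\Big(1-\zeta-\tfrac12N(r_j-r_j')\Big).
$$

Since $N(r_j-r_j')\le\lambda_j+\eta+O(\zeta)$, the volumes $x_j,x_j'$ remain bounded as $\zeta\to0$. By equilibrium at $c_j$, the bar $c_j$ then carries the force $(p_j-p)/\zeta+O(1)$. Hence $\lambda_jc_j\to p_j-p$.

**Passage to the limit.** We claim that, for small $\zeta$, every node of every circuit satisfies

$$
N(\hat y_v)\le2,\qquad N\Big(\eta\sum_jx_jr_j-\big(3\eta P-G\psi(h_v)\big)p\Big)\le\gamma \tag{7}
$$

in every state. Otherwise there is a sequence of violating nodes of one type with $\zeta\to0$. Their variables $z_v,h_v,w_j,x_j,x_j'$ are bounded. Any limit point solves (4), with $N(z)\le1$ and $N(h)\le4\gamma\le1$. This contradicts the choice of $\eta$. Fix $\zeta$ so that (7) holds.

**Decoding.** Let $s_v$ be the $p$-coordinate of $z_v$ for type 1, and its $q$-coordinate for type 2. Then $-G\psi(h_v)=\sum_ua_{vu}s_u$. Up to the rounding of the load, equilibrium at $z_v$ reads

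$$
x_0r_0-\eta\sum_jx_jr_j+\gamma\sum_{v\to v'}a_{v'v}\hat y_{v'}=(\beta_v-3\eta P)p .
$$

There are at most two successors and $|a_{v'v}|\le4$, so (7) gives $N(x_0r_0-\ell_v(s)p)\le18\gamma$.

The radial retraction $R(y)=y/\max\{1,N(y)\}$ is 2-Lipschitz, and Definition 1 gives $N(r_0-R(x_0r_0))\le\zeta$. Since $R(\ell p)=\pi(\ell)p$ for real $\ell$, we obtain

$$
N\big(z_v-\pi(\ell_v(s))p\big)\le36\gamma+2\zeta\le40\gamma .
$$

Thus (6) holds with $1/20$ in place of $1/10$. Fixed rational approximations of the two coordinate forms give $s$ to within $1/100$, and this approximation satisfies (6). ∎

## 3 Structural model

We now build a truss from a network. Trusses are known to be able to encode linear systems, see Kyng and Zhang (2017). We need a construction that works for every feasible choice of volumes.

**Lemma 4** *Given a rational network and a rational $\zeta>0$, one can construct in polynomial time a loaded plane truss such that each $\tau$-fully stressed design yields, in polynomial time, a $(\tau,\zeta)$-state of the network.*

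*Proof* We first build an auxiliary linkage. Its nodes $R_a=(a,0)$, $a=1,2,\dots$, are each joined to a support at $(a,-1)$. Consider displacements that leave all auxiliary bars unstrained. Then $R_a$ moves horizontally, say by $u_a$. The values $u=(u_1,\dots,u_n)$ are free.

Each later node $R_l$ is joined to a new node $W_l=(l+\frac12,1)$, whose displacement we denote by $d$. A bar $W_lR_a$ imposes

$$
u_a=\omega_a^\top d,\qquad \omega_a=\big(1,(l+\tfrac12-a)^{-1}\big).
$$

These vectors are pairwise independent. We attach two further bars to $W_l$ in one of two ways.

- *Scaling.* Given $a<l$ and $\lambda\neq0$, solve $\omega_a^\top d^*=1$, $\omega_l^\top d^*=\lambda$. Join $W_l$ to $R_a$, and to a nearby support in a direction orthogonal to $d^*$. Then $u_l=\lambda u_a$.
- *Addition.* Join $W_l$ to two earlier nodes $R_a,R_{a'}$. Then $u_l$ is a combination of $u_a,u_{a'}$ with known nonzero coefficients. Two preceding scalings turn it into a sum.

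With these operations we construct, for each bar $i$ of the network, a separate node that moves by $\frac53(b^i)^\top u$. Each step adds four degrees of freedom and four bars, and determines the new displacements uniquely. Hence the map from an arbitrary displacement field to $u$ and the auxiliary strains is a linear isomorphism with rational entries.

Shrink the linkage by a factor $\delta$. Join the node for bar $i$ to a support at relative position $(-\frac35,-\frac45)$ by a *main bar* of length one. Its strain is

$$
(b^i)^\top u+\delta\sum_jC_{ij}\rho_j ,
$$

where $\rho_j$ are the auxiliary strains and the rational matrix $C$ is independent of $\delta$. Compute $C$ and choose $\delta$ with $\delta\sum_j|C_{ij}|\le\zeta$ for all $i$. If all strains vanish, then $u=0$, so the truss has no mechanism.

Under the load parameter $e$, apply the horizontal force $F_a^\top e$ at $R_a$ for $a\le n$. Use the bound $\varepsilon$ for all bars. Given a $\tau$-fully stressed design, let $U_a^\top e$ be the horizontal displacement of $R_a$, and let $(x_i,r_i)$ describe main bar $i$. These vectors lie in the span of the $F_a$.

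The first condition of Definition 1 follows from the stress limits on the auxiliary bars. The second is the principle of virtual work for the displacements that leave those bars unstrained. The third is (2). ∎

The next two lemmas use standard arguments. In both, note that multiplying $x$ by $c$ divides the middle term of (2) by $c$.

**Lemma 5** *For every $S$ and $\tau\in(0,1)$, $\mathrm{FSD}(S,\tau)$ reduces in polynomial time to a problem in PPAD.*

*Proof* Fix a rational $\theta\in(0,\tau/3]$ and a rational polyhedral norm $N'$ with $N'\le N\le(1+\theta)N'$. Let $T'$ be the map (1) for $N'$.

By the Cauchy–Binet formula, the elastic bar forces are convex combinations of the forces in the statically determinate substructures (Ben-Tal and Teboulle 1990). So $T'$ maps a box $[\varepsilon,\Omega]^m$ into itself, with $\Omega$ of polynomial bit size. It is computable in polynomial time. Its Lipschitz constant has polynomial bit size, since $K(x)\succeq\varepsilon\sum_ib^i(b^i)^\top$.

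For maps with these properties, finding $x$ with $\|T'(x)-x\|_\infty\le\theta\varepsilon$ is in PPAD (Etessami and Yannakakis 2010). For such an $x$, the middle term of (2) lies in $[1-\theta,(1+\theta)^2]$. Hence $(1+\theta)^2x$ satisfies (2). ∎

**Lemma 6** *Let $\|r\|_A=(r^\top Ar)^{1/2}$ be a Euclidean norm with $\|r\|_A\le N(r)\le\kappa\|r\|_A$. Then $\mathrm{FSD}(S,\tau)$ is solvable in polynomial time for every $\tau>1-1/\kappa$.*

*Proof* Increasing $\kappa$ slightly, we may take $A$ and $\kappa$ rational. The function

$$
\Phi(x)=\sum_ix_i+\operatorname{tr}\big(AF^\top K(x)^{-1}F\big)
$$

is convex. Its second term is an expected compliance, as in Alvarez and Carrasco (2005). Given $x\ge\varepsilon$, put $t_i=x_i\|r_i(x)\|_A$ and $x_i'=\max\{\varepsilon,t_i\}$. The principle of minimum complementary energy gives

$$
\Phi(x)-\Phi(x')\ge\sum_i\Big(x_i+\frac{t_i^2}{x_i}-x_i'-\frac{t_i^2}{x_i'}\Big)\ge\sum_i\frac{(x_i-x_i')^2}{x_i}.
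$$

The ellipsoid method minimizes $\Phi$ over $x\ge\varepsilon$ to within $\varepsilon\theta^2$ in polynomial time. Then $|x_i'/x_i-1|\le\theta$, so the middle term of (2) lies in $[1-\theta,\kappa(1+\theta)]$. For small $\theta$, the design $\kappa(1+\theta)x$ satisfies (2). ∎

We can now state the main result.

**Theorem 2** *Let $S$ be a fixed compact set spanning $\mathbb R^k$.*

*(a) If $\operatorname{conv}(S\cup-S)$ is an ellipsoid, then $\mathrm{FSD}(S,\tau)$ is solvable in polynomial time for every $\tau\in(0,1)$.*

*(b) Otherwise there is $\tau_S>0$ such that $\mathrm{FSD}(S,\tau)$ is PPAD-complete for every $\tau\in(0,\tau_S]$, even when restricted to plane trusses with crossing bars allowed.*

*Proof* Part (a) is Lemma 6 with $\kappa=1$. For (b), let $\tau_S$ be the constant of Proposition 1. Theorem 1, Proposition 1 and Lemma 4 give hardness, and Lemma 5 gives the converse reduction. ∎

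The theorem also limits convergence proofs of Zangwill's kind, even when they allow exponentially many iterations. Recall that PLS is the class of polynomial local search problems (Johnson et al 1988). It is not believed to contain PPAD.

**Corollary 1** *Let $\mathrm{FSD}(S,\tau)$ be PPAD-complete. Consider an iterative method whose states $\omega$ have polynomial bit size and can be recognized in polynomial time. Suppose that an initial state, the update $\mathcal A(\omega)$, the design $x(\omega)$ and an integer $\Psi(\omega)$ are computable in polynomial time. If $\Psi(\mathcal A(\omega))<\Psi(\omega)$ whenever $x(\omega)$ is not $\tau$-fully stressed, then $\mathrm{PPAD}\subseteq\mathrm{PLS}$.*

*Proof* Finding a state with $\Psi(\mathcal A(\omega))\ge\Psi(\omega)$ is a problem in PLS, and any such state solves $\mathrm{FSD}(S,\tau)$. ∎

*Remark 1* The main bars have unit length, and only the stress limit was used for the auxiliary bars. Hardness therefore also holds with a common lower bound on the areas. Some requirement that the bars be retained is essential: if bars can be deleted together with their constraints, any statically determinate substructure can be sized directly.

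## 4 Perturbations of a main load

The constant $\tau_S$ was obtained by compactness. For two load cases the unit ball has flat faces, which permit a simpler construction with an explicit tolerance.

**Theorem 3** *Let $S$ be the canonical basis of $\mathbb R^2$, or let $S=\{1\}\times B^d$ with $d\ge1$. Then $\mathrm{FSD}(S,\tau)$ is solvable in polynomial time for $\tau\ge0.3$, and it is PPAD-complete for $0<\tau\le0.01$, even for plane trusses with crossing bars allowed. In the second model, hardness persists when the perturbation at each node is at most 5% of the main load at that node.*

*Proof* Both norms are within a factor $\sqrt2$ of a Euclidean norm. Lemmas 5 and 6 therefore leave only hardness to prove. We begin with two load cases, so that $N=\|\cdot\|_\infty$.

**The network.** Let $\zeta$ be a small absolute constant and set $\varepsilon=\zeta$. For $j=1,2$, take an unknown $c_j$ and a bar $c_j$, with load $|V|/\zeta$ times the $j$th canonical vector.

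At a node $v$ of type $j$, write vectors as $r=(r',r'')$, where $r'$ is component $j$ and $r''$ is the other component. Put $c=c_j$ and $\tilde c=c_{3-j}$. The node has one unknown $w_v$, with load $(1,0)$, and two bars $w_v\pm h_v$, where

$$
h_v=\begin{cases}
\frac1{20}w_u-0.45\,\tilde c&\text{(COPY)},\\[2pt]
\frac1{20}(w_u\pm\frac18c)-0.45\,\tilde c&\text{(outputs of PURIFY)},\\[2pt]
-\frac1{20}(w_{u_1}+w_{u_2}+0.4\,c)-0.3\,\tilde c&\text{(NOR)}.
\end{cases}
$$

Consider a $(0.01,\zeta)$-state. We omit errors $O(\zeta)$, which are uniform in the circuit and are absorbed by the final margins.

Let $x^\pm,r^\pm$ be the volumes and stresses of the two bars, and put

$$
X_v=x^++x^-,\qquad \mu_v=\frac{x^+-x^-}{X_v},\qquad \bar r_v=w_v+\mu_vh_v,\qquad X=\max_vX_v .
$$

Since $v$ has at most two successors, equilibrium at $w_v$ gives

$$
\|X_v\bar r_v-(1,0)\|_\infty\le X/10. \tag{8}
$$

The stress of the thicker bar differs from $\bar r_v$ by $\pm(1-|\mu_v|)h_v$, and that of the thinner bar by $\pm(1+|\mu_v|)h_v$. Any bar of volume above $2\zeta$ has a stress of norm at least $0.99$.

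**First estimate.** The stress limits give $\|w_v\|_\infty,\|c_j\|_\infty\le1$, so $\|h_v\|_\infty\le0.51$. At a node with $X_v=X$, (8) gives $X\ge0.9$. The thicker bar then shows that $\|\bar r_v\|_\infty\ge0.48$, and (8) gives $X<3$. The other bars thus exert a force of norm at most $2|V|$ on $c_j$. It follows that $c_j$ is the $j$th canonical vector times a number in $[0.99,1]$. In particular, $|h_v'|\le0.12$ for all $v$.

**Second estimate.** At a node with $X_v=X$ we have $|\bar r_v''|\le0.1$. The thicker bar has $|r''|\le0.61$, and hence $|r'|\ge0.99$. So $|\bar r_v'|\ge0.87$, and (8) gives $X<1.3$. At every node, (8) now yields

$$
X_v\ge0.87,\qquad \bar r_v'\ge0.66,\qquad |\bar r_v''|\le0.15 .
$$

Both bars have $r'>0$, and the thicker one has $r'\ge0.99$. Thus $w_v'\in[0.87,1]$. Predecessors have the opposite type, so their two components exchange roles in $h_v$. Substitution gives

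$$
-0.407\le h_v''\le-0.384 .
$$

**Third estimate.** Both bars now have $|r''|\le0.15+0.814<0.99$. Each of them therefore has $r'\ge0.99$ or volume at most $2\zeta$. Hence $\bar r_v'\ge0.99$, and (8) improves to $X\le1.124$ and $|\bar r_v''|\le0.127$.

Define $s_v=w_v''=\bar r_v''-\mu_vh_v''$ and $g_v=20h_v'$. If $g_v\ge0.105$, then $(r^-)'\le1-g_v/10<0.99$. In that case $x^-\le2\zeta$, so $\mu_v=1$ and $s_v\ge0.257$. The opposite sign is symmetric. For small $\zeta$ we conclude that

$$
|s_v|\le0.535,\qquad \pm g_v\ge0.105\ \Longrightarrow\ \pm s_v\ge0.255. \tag{9}
$$

**Decoding.** Read $s_v\ge0.255$ as $1$, $s_v\le-0.255$ as $0$, and other values as $\bot$.

- For COPY we have $g_v=s_u$.
- For PURIFY we have $g_v=s_u\pm c'/8$. One of these has modulus at least $0.123$. If $|s_u|\ge0.255$, both have the sign of $s_u$ and modulus at least $0.13$.
- For NOR we have $g_v=-s_{u_1}-s_{u_2}-0.4c'$. This is at least $0.11$ if both inputs are $0$, and at most $-0.116$ if one input is $1$.

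By (9), all rules hold. Lemma 4 completes the proof for two load cases $f^1,f^2$.

For the second model, take $f=(f^1+f^2)/2$. Let $(f^1-f^2)/2$ be the first column of $Q$, and let any other columns be zero. The worst stresses are unchanged. Finally, add a large vertical main load at each loaded node of the truss in Lemma 4. These forces do no work on the virtual displacements used there, so the lemma still applies, and the 5% condition holds. ∎

### 4.1 Prestressed trusses

Let $S=\{1\}\times B^d$ and $F=(f,Q)$. If the bars may be prestressed, the designer can choose any forces $g$ with $\sum_ig_ib^i=f$ under the main load. The worst stress in bar $i$ becomes

$$
|g_i|/x_i+\|Q^\top K(x)^{-1}b^i\|_2 .
$$

We use this quantity in $(P_w)$ and (2). Spillers and Levy (1984) studied fully stressed designs of this kind for two load cases.

Let $g$ minimize $\sum_i|g_i|$ subject to $\sum_ig_ib^i=f$. Put $\chi_i(t)=\max\{\varepsilon,|g_i|+t\}$ and consider

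$$
\min_{y_i\in\mathbb R^d}\ \sum_i\int_0^{\|y_i\|_2}\frac{t\,dt}{\chi_i(t)}\quad\text{s.t.}\quad\sum_ib^iy_i^\top=Q. \tag{10}
$$

The volume estimate below follows the variational proof of the 4/3 bound for selfish routing, see Correa et al (2008).

**Theorem 4** *Problem (10) is convex and has a solution. For any solution $y$, the prestressed design $x_i=\chi_i(\|y_i\|_2)$ is fully stressed. Moreover, $\sum_ix_i\le\frac43\sum_ix_i^*+m\varepsilon$ for every feasible design $x^*$, prestressed or not.*

*Proof* The function $t/\chi_i(t)$ is continuous, nondecreasing, zero at $t=0$ and positive elsewhere. Hence the objective is convex, differentiable and coercive. Optimality gives a matrix $U$ with $y_i/x_i=U^\top b^i$, so $K(x)U=Q$. The worst stress is then $(|g_i|+\|y_i\|_2)/x_i$, and the design is fully stressed.

Put $\rho_i=\|U^\top b^i\|_2\le1$. Let $g^*,y^*$ be the forces in the design $x^*$, so that $|g_i^*|+\|y_i^*\|_2\le x_i^*$. Then

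$$
\sum_ix_i\rho_i^2=\operatorname{tr}(Q^\top U)=\sum_i(y_i^*)^\top U^\top b^i\le\sum_i\|y_i^*\|_2 .
$$

If $x_i>\varepsilon$, we have $|g_i|+x_i\rho_i^2=x_i(1-\rho_i+\rho_i^2)\ge\frac34x_i$. Summing over these bars and using $\sum_i|g_i|\le\sum_i|g_i^*|$ proves the bound. ∎

## 5 Conclusions

For trusses with a positive minimum size, the shape of the load set decides the complexity of fully stressed design at small fixed tolerances. Shapes whose symmetric convex hull is an ellipsoid lead to a convex program, and all others lead to a PPAD-complete problem. An ellipsoid centered at a main load belongs to the second group, already at a tolerance of 1%. Unless all problems in PPAD can be solved in polynomial time, no damping, acceleration or replacement of the stress ratio method reaches this tolerance in polynomial time on every truss. Prestress offers a convex alternative for that model.

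We leave open the exact threshold between 1% and 30%, and the complexity for trusses with noncrossing bars of comparable lengths.
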